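# On Recovering Minorities and Mixtures from (Ranked) Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preference learning when only an $\alpha$ fraction of the participants follow a ranking model and the rest answer adversarially. For the Reverse Major Index (RMJ) model of Feng and Tang, we show that the minority's central ranking of $n$ items can be recovered *exactly*, within a list whose length does not depend on $n$. This takes polynomial time and $O(\alpha^{-1}\log n)$ ranked choices, provided every pair of items is reported with constant frequency. We determine the optimal exponent of the list length: for complete rankings with dispersion $q$, the length is $\alpha^{-(1+q)/(1-q)+o(1)}$. Under the classical Mallows model, it must be $n^{\Omega(\log(1/\alpha))}$. As a consequence, mixtures of arbitrarily many RMJ models, with unknown dispersions bounded away from one, can be learned agnostically in polynomial time. The sample size is nearly linear in the number of clusters and polylogarithmic in $n$.

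## 1 Introduction

Can the preferences of a small group be learned when nothing is assumed about everyone else? Suppose a platform shows subsets of $n$ products to its customers and collects their top-$k$ lists. A segment of relative size $\alpha$ shares a central ranking. The other responses may come from further segments, from people who fit no model, or from deliberate manipulation. Since several segments can coexist, the platform can only hope for a short list of rankings that contains the right one.

Feng and Tang [1] introduced a Mallows-type model based on the reverse major index (RMJ) and derived its ranked choice probabilities in closed form. Their estimation guarantee is asymptotic and concerns one correctly specified cluster. For heterogeneous populations, they fit mixtures by the EM algorithm, which has no global guarantee. They also found no axiomatic ground for preferring RMJ to Kendall's tau.

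We show that the two distances differ sharply in what can be learned. An RMJ minority cannot be hidden among many alternative rankings, whatever the majority does. A Mallows minority can.

**Summary of results and contributions.** Fix an upper bound $\bar q<1$ on the dispersions and let $\mu=(1-\bar q)/(1+\bar q)$.

- *Exact recovery of a minority.* Suppose the minority reports each pair of items with frequency at least $\rho$. From $O(\alpha^{-1}\log n)$ responses, a polynomial-time algorithm lists $\alpha^{-(1+o(1))/(\rho\mu)}$ rankings, one of which is the minority's center (Theorem 1). Display sets, list lengths and dispersions may vary across participants.
- *Optimality and separation.* The exponent $1/(\rho\mu)$ cannot be lowered (Theorem 2). Under the Kendall, Cayley, Ulam, Hamming and footrule distances, $n^{\Omega(\log(1/\alpha))}$ rankings are needed even with unlimited data (Theorem 3).
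- *Agnostic learning of mixtures.* For an arbitrary population, we compete with the best mixture of $m$ RMJ models in time polynomial in both $n$ and $m$. At fixed accuracy this uses $O(m\log^2(nm))$ complete rankings. No separation or minimum weight is assumed (Theorem 4).
- *Parameter learning.* For a correctly specified mixture, we recover all centers, weights and dispersions in polynomial time, if $n$ is polynomially large or the dispersion is common and known (Theorem 5).

The main difficulty is that no single observation rules out any center. A constant fraction of the comparisons in an RMJ response are noiseless, but the response does not say which. We handle this with a certificate that reads each response differently for each candidate center, and a counting inequality that bounds the number of certified centers for *every* data set.

**Related literature.** Mallows mixtures can be learned in polynomial time for two clusters [2] and for any constant number of clusters [3]. Mao and Wu [4] need only $O(\log n)$ samples for constant $m$ and a known common dispersion. De, O'Donnell and Servedio [5] obtain time $n^{O(\log m)}$ for the Cayley distance with a known common dispersion. These results assume correct specification, and their running times are not polynomial in $m$.

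Liu and Moitra [6] estimate a single Mallows model, at any dispersion, when less than a tenth of the data is corrupted. They ask for robust algorithms for other ranking models. We work in the list-decoding setting of [7], where most of the data may be corrupted.

The closest relative of Theorem 1 is the enumeration of frequent strings from partly erased samples by Batman et al. [8]; see also [9, 10, 11]. Our search follows the branch-and-prune scheme of that literature. There the erasures are marked, and all samples follow the noise model. Our counting argument draws on ideas from Shearer's entropy inequality [12] and weighted majority prediction [13]. Theorem 5 uses the algorithm of De, Saks and Tang [14]. Other borrowed ideas are credited where they appear.

## 2 The RMJ-based Ranking Model with a Sincere Minority

**Preliminary.** Let $\Sigma$ be the set of rankings of $[n]$, where $n\ge2$ and $\pi(i)$ is the $i$th most preferred item under $\pi$. The identity ranking is $e$. A *prefix* is a sequence $x=(x_1,\dots,x_r)$ of distinct items, and $x_{<i}=(x_1,\dots,x_{i-1})$.

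We write $\mathrm{TV}$ for total variation distance and $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$. Throughout, $\bar q\in(0,1)$ is fixed and known, and $\varepsilon,\delta\in(0,1/2)$. Implied constants and degrees of polynomials may depend on $\bar q$. Running times count arithmetic operations.

**The RMJ-based ranking model.** The model with center $\pi$ and dispersion $q\in[0,\bar q]$ is

$$\lambda_{\pi,q}(\tau)=\frac{q^{d(\pi,\tau)}}{\psi(n,q)},\qquad d(\pi,\tau)=\sum_{i=1}^{n-1}(n-i)\,\mathbb I\{\tau(i+1)\succ_\pi\tau(i)\},$$

where $\psi(n,q)=\prod_{i=1}^n\frac{1-q^i}{1-q}$ and $0^0=1$. This distribution is a generalized riffle shuffle. The first part of the next lemma is known in that context [15, Theorem 2.1 and equation (2)].

**Lemma 1 (Labels).** *Give the items independent labels $G_a$ with $\Pr(G_a=g)=p_g:=(1-q)q^g$ for $g\ge0$. Sort them by increasing label, breaking ties by $\pi$. The result has law $\lambda_{\pi,q}$. Moreover, the laws of the order on a set $V$ under $\lambda_{\pi,q}$ and $\lambda_{\pi,q'}$ are within total variation distance $|V|\,|q-q'|/(1-\bar q)$.*

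We call the items with a common label a *pile*. Two items share a pile with probability $(1-q)/(1+q)\ge\mu$, and are then ordered correctly. The piles are not observed.

**Data with a sincere minority.** A *response* is a pair $(S,u)$, where $S\subseteq[n]$ is a display set and $u$ is an ordered list of distinct items of $S$. An *RMJ response with center $\pi$* is generated in two steps. First, $(S,k,q)$ is drawn from any distribution with $q\le\bar q$. Then $\tau\sim\lambda_{\pi,q}$ is drawn, and $u$ lists the best $k$ items of $S$ under $\tau$.

We call $T$ responses *$(\alpha,\rho,\eta)$-data for $\pi^*$* if they arise as follows.

1. Some $N\ge\alpha T$ *sincere* responses are drawn independently. The law of the $t$th is within total variation distance $\eta$ of the law $P_t$ of an RMJ response with center $\pi^*$.
2. Every pair of items $\{a,b\}$ is covered: $\frac1N\sum_{t\le N}P_t(a,b\in u)\ge\rho$.
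3. An adversary sees the sincere responses, adds $T-N$ arbitrary ones, and reorders the data.

The exact model is $\eta=0$, and complete rankings have $\rho=1$. We put
$$\kappa=\rho\mu .$$

## 3 Analysis of Exact Recovery

### 3.1 The algorithm

**Theorem 1.** *Let $0<\gamma\le1/12$. There is an algorithm that, given $\alpha,\rho,\gamma$ and any $T$ responses, outputs at most*
$$L=C\,\alpha^{-\frac{1}{(1-6\gamma)\kappa}}$$
*rankings in time $L\cdot\mathrm{poly}(n,T)$, where $C$ depends only on $\gamma,\rho,\bar q$. If the input is $(\alpha,\rho,\eta)$-data for $\pi^*$ with $\eta\le\gamma\kappa$ and*
$$T\ge\frac{3\log(n^2/\delta)}{\alpha\gamma^2\kappa},$$
*then the output contains $\pi^*$ with probability at least $1-\delta$.*

**Proof outline and key intermediate results for Theorem 1.** We build the center from the top down. Given a prefix, each response makes claims about which item can come next. Set
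$$J=\Big\lceil\frac{\log(1/(\gamma\kappa))}{1-\bar q}\Big\rceil,\qquad R=\Big\lceil\frac J{\gamma\kappa}\Big\rceil,\qquad D=\Big\lceil\frac{R+J+1+2(1-\bar q)^{-2}}{\gamma\kappa}\Big\rceil .$$

Fix a response $(S,u)$ and a prefix $x$. An entry of $u$ is *closed* if it occurs in $x$, and *open* otherwise. We group some open entries into disjoint *blocks*, and call the first entry of a block its *head*. After $x$,

- an item $y$ *leads* an item $c\ne y$ if $y$ is the head of a block containing $c$;
- an item $y$ is a *surprise* if it lies in a block and is not its head.

The blocks after $x$ are defined recursively, by the first of these rules that applies.

1. *Stopping.* If there are $D$ indices $i$ for which $x_i$ is a surprise after $x_{<i}$, there are no blocks.
2. *Early phase.* If fewer than $R$ items of $S$ occur in $x$, all open entries form one block.
3. *Late phase.* The blocks are the first $J$ maximal stretches of consecutive open entries of $u$.

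For example, take $u=(1,3,4,6,2,5)$ and $x=(1,2)$. The stretches in rule 3 are $(3,4,6)$ and $(5)$. Under that rule, item 3 leads items 4 and 6, and either of those would be a surprise.

The idea is that the first few items of the true center mark where the large piles begin. From then on, the blocks are essentially the unread parts of those piles.

A prefix $x=(x_1,\dots,x_r)$ is *certified* if there is a probability vector $\omega$ on the $T$ responses such that
$$\omega_t\le\frac1{\alpha T}\ \text{ for all }t,\qquad \sum_t\omega_t\,\mathbb I\{x_i\text{ leads }c\text{ after }x_{<i}\text{ in response }t\}\ge\theta\tag{1}$$
for all $i\le r$ and $c\notin\{x_1,\dots,x_i\}$, where $\theta=(1-5\gamma)\kappa$. This is a linear feasibility problem. The next lemma is the core of the paper.

**Lemma 2 (Few prefixes are certified).** *For every data set and every $r$, at most $(\gamma^{-D}/\alpha)^{1/((1-\gamma)\theta)}$ prefixes of length $r$ are certified.*

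**Lemma 3 (Sincere responses support their center).** *For an RMJ response with center $\pi$ and any $i<j$,*
$$\Pr\big(\pi(i)\text{ leads }\pi(j)\text{ after }\pi_{<i}\big)\ge\mu\Pr\big(\pi(i),\pi(j)\in u\big)-3\gamma\kappa .$$

The algorithm starts from the empty prefix. It repeatedly extends each surviving prefix by one item in every possible way, and keeps the certified extensions. Lemma 2 keeps the search small, and Lemma 3 keeps $\pi^*$ in it. The proofs are in Appendix A.

### 3.2 Lower bounds

Say that a procedure *has list size $L$* if it outputs at most $L$ rankings and, on all admissible data, includes the center with probability at least $1/2$. Its running time is unrestricted.

**Theorem 2.** *Let $\gamma\in(0,1)$, $\alpha\le1/4$, $\alpha T\ge1$ and $n\ge(2/\kappa)\log_2(1/\alpha)$. Suppose a procedure has list size $L$ on $(\alpha,\rho,\eta)$-data with $T$ responses.*

1. *If $(4\alpha)^{\gamma^2/2}\le\max\{\eta,\,1/(16\alpha T)\}$, then $L\ge\frac1{16}(4\alpha)^{-(1-\gamma)/\kappa}$.*
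2. *In every case, $L\ge\frac1{16}(2\alpha)^{-(\ln2)/\kappa}$.*

As $\alpha\to0$, part 1 applies to every $T$ when $\eta>0$ is fixed. It also applies to the exact model at the sample size of Theorem 1, as long as $\log n=\alpha^{-o(1)}$. Thus the exponent $1/\kappa$ in Theorem 1 is optimal. By part 2, even an exact model together with unlimited data could improve it by at most the factor $\ln 2$.

**Theorem 3.** *Let $d'$ be a metric on $\Sigma$ that is invariant to relabeling, and let $q\in(0,1)$, $\alpha\le1/2$ and $\alpha T\ge1$. Suppose the sincere responses are complete rankings drawn with probability proportional to $q^{d'(\pi^*,\tau)}$. Then every procedure has list size at least*
$$\tfrac18\,\big|\{\pi:d'(e,\pi)\le r\}\big|,\qquad r=\frac{\log(1/(2\alpha))}{\log(1/q)} .$$
*For the Kendall, Cayley, Ulam, Hamming and footrule distances, this is at least $\frac18\binom{\lfloor n/2\rfloor}{\lfloor r/2\rfloor}$.*

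**Discussion: Kendall's tau vs. RMJ.** Theorem 3 rests on the triangle inequality, which RMJ violates badly. Let $\pi$ be $e$ with its last two items swapped, and let $\tau=(n,n-1,1,2,\dots,n-2)$. Then $d(e,\pi)=1$, whereas $d(e,\tau)-d(\pi,\tau)=n-1$. One response can therefore favor a center over its nearest neighbor by a likelihood ratio exponential in $n$. This failure to be a metric is what makes short lists possible.

## 4 Learning in a Mixture Setting

In this section the observations are independent complete rankings. The idea is to treat each cluster as a sincere minority and all other clusters as the adversary. A single run of Theorem 1 then lists the centers of all clusters that are not too small.

### 4.1 An arbitrary population

**Theorem 4.** *Let $\lambda$ be any distribution on $\Sigma$. Let $\mathrm{OPT}$ be the minimum of $H^2(\lambda,p)$ over mixtures $p$ of at most $m$ RMJ models with dispersions in $[0,\bar q]$. From*
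$$O\Big(\frac m{\varepsilon^3}\log^2\frac{nm}{\varepsilon\delta}\Big)$$
*samples of $\lambda$, and in time $\mathrm{poly}(n,m,1/\varepsilon,\log(1/\delta))$, one can compute a mixture $\hat\lambda$ of $O(m\varepsilon^{-2}\log\frac{nm}{\varepsilon\delta})$ RMJ models such that*
$$H^2(\lambda,\hat\lambda)\le C_0\,\mathrm{OPT}/\mu+\varepsilon$$
*with probability at least $1-\delta$. Here $C_0$ is an absolute constant.*

The ranked choice probabilities of $\hat\lambda$ have the closed form given in [1]. For all display sets and all $k$ simultaneously, they are within total variation distance $H(\lambda,\hat\lambda)$ of the true ones. Linear dependence of the sample size on $m$ is necessary, since the class contains every distribution on $m$ rankings.

The list from Theorem 1 can be much longer than $m$. The next lemma lets us pay only the logarithm of its length in samples.

**Lemma 4 (Sparse aggregation).** *Let $f_1,\dots,f_K$ be positive probability mass functions that can be evaluated in polynomial time. Let $p$ be an unknown mixture of at most $m$ of them, and let $\lambda$ be arbitrary. From $O(m\varepsilon^{-3}\log^2(K/\delta))$ samples of $\lambda$, one can compute in polynomial time a mixture $\hat p$ of $O(m\varepsilon^{-2}\log(K/\delta))$ of them such that, with probability at least $1-\delta$,*
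$$H^2(\lambda,\hat p)\le84\,H^2(\lambda,p)+448\,\varepsilon .$$

### 4.2 A correctly specified mixture

**Theorem 5.** *There is a constant $c=c(\bar q)$ with the following property. Let $\lambda=\sum_{j=1}^mw_j\lambda_{\pi_j,q_j}$ have distinct centers, weights $w_j\ge w$ and dispersions $q_j\le\bar q$. Suppose that $n\ge(2/(w\varepsilon))^c$, or that all $q_j$ equal a known value. Given $w$ and*
$$O(w^{-1}\log n)+(2/(w\varepsilon))^c\log(1/\delta)$$
*samples, one can find all centers exactly, and all weights and dispersions within $\varepsilon$, with probability at least $1-\delta$. The running time is $\mathrm{poly}(n,1/w,1/\varepsilon,\log(1/\delta))$.*

To tell true centers from spurious ones, we convert RMJ noise into independent bit flips. Fix a candidate $\pi$ and a set $E\subseteq[n-1]$, and let $V=\{\pi(i),\pi(i+1):i\in E\}$. Put $\chi_i(\sigma)=1$ if $\pi(i)\succ_\sigma\pi(i+1)$, and $\chi_i(\sigma)=-1$ otherwise.

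**Lemma 5 (Simulation of independent noise).** *Let $\beta=\mu^2/8$ and $q\in[0,\bar q]$. There is a polynomial-time randomized map from rankings $\tau$ to vectors $z\in\{\pm1\}^E$ that reads only the order of $\tau$ on $V$ and has the following property. For every $\sigma$, if $\tau\sim\lambda_{\sigma,q}$, then the $z_i$ are independent with $\mathbb Ez_i=\beta\chi_i(\sigma)$.*

**Discussion: limitations.** The constant $C$ in Theorem 1 is large, and we have not tested the algorithms numerically. The degrees of the running times grow as $\bar q\to1$ or $\rho\to0$. Theorem 2 shows this to be unavoidable for list recovery, and in particular Theorem 1 is useful only when the reported lists are long. Theorem 4 outputs more than $m$ clusters. With unknown dispersions, Theorem 5 needs some lower bound on $n$, because $\lambda_{\pi,q}$ is itself a mixture of $n!$ clusters of dispersion zero. We do not know whether that bound must be polynomial.

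## 5 Conclusions

Under the RMJ-based model, the center of any sincere minority lies in an efficiently computable list whose length is independent of the number of items, and we have found the optimal exponent of that length. The Mallows model has no such property. For RMJ, it yields polynomial-time learning of mixtures with any number of clusters, including under misspecification. A natural next step is to learn mixtures from short top-$k$ lists with adaptively chosen display sets.

---

# Supplemental Material

## A Exact Recovery of a Minority (Theorem 1)

### A.1 Proofs of Intermediate Results (Lemmas 1 to 3)

**Proof of Lemma 1.** Put $h_0=G_{\tau(1)}$ and $h_i=G_{\tau(i+1)}-G_{\tau(i)}$. The outcome is $\tau$ exactly when $h_0\ge0$ and $h_i\ge\mathbb I\{\tau(i+1)\succ_\pi\tau(i)\}$ for all $i\ge1$. Since $\sum_aG_a=\sum_{i=0}^{n-1}(n-i)h_i$, summing geometric series gives the probability
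$$(1-q)^n\,q^{d(\pi,\tau)}\prod_{i=1}^n(1-q^i)^{-1}=\lambda_{\pi,q}(\tau).$$

For the second claim, generate a label by counting independent uniform variables until one exceeds the dispersion. With shared variables, the labels for $q$ and $q'$ differ with probability $|q-q'|/(1-\min\{q,q'\})$. The order on $V$ depends only on the labels in $V$, so a union bound applies. $\square$

**Proof of Lemma 2.** Let $\mathcal C$ be the set of certified prefixes of length $r$, and assume it is nonempty. For a uniformly random member of $\mathcal C$, let $P(y\mid x')$ be the probability that the next item is $y$, given that it begins with $x'$.

*Step 1: each response defines a predictor.* For response $t$, obtain a probability vector $Q_t(\cdot\mid x')$ from $P(\cdot\mid x')$ as follows. In each block after $x'$, every entry other than the head keeps a $\gamma$ fraction of its mass and passes the rest to the head. Items outside the blocks keep their mass. For $x\in\mathcal C$, put $Q_t(x)=\prod_{i\le r}Q_t(x_i\mid x_{<i})$.

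Then $\sum_{x\in\mathcal C}Q_t(x)\le1$ for every $t$. Hence some $x\in\mathcal C$ satisfies $\sum_tQ_t(x)\le T/|\mathcal C|$. Fix this $x$ and its certificate $\omega$. By Jensen's inequality and $\omega_t\le1/(\alpha T)$,
$$\sum_t\omega_t\log\big(|\mathcal C|\,Q_t(x)\big)\le\log\Big(|\mathcal C|\sum_t\omega_tQ_t(x)\Big)\le\log\frac1\alpha.\tag{2}$$

*Step 2: the predictors gain on $x$.* Write $a_i=P(x_i\mid x_{<i})$, so that $\prod_ia_i=1/|\mathcal C|$. Let $s_{t,i}\in[0,1]$ be defined by
$$(1-a_i)\,s_{t,i}=\sum_{c\ne x_i}P(c\mid x_{<i})\,\mathbb I\{x_i\text{ leads }c\text{ after }x_{<i}\text{ in response }t\},$$
with $s_{t,i}=1$ if $a_i=1$. Condition (1) gives $\sum_t\omega_ts_{t,i}\ge\theta$ for every $i$.

If $x_i$ is not a surprise in response $t$, then
$$\log\frac{Q_t(x_i\mid x_{<i})}{a_i}=\log\Big(1+(1-\gamma)s_{t,i}\frac{1-a_i}{a_i}\Big)\ge(1-\gamma)\,s_{t,i}\log\frac1{a_i}.\tag{3}$$
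Here we used $\log(1+sb)\ge s\log(1+b)$ for $s\in[0,1]$ and $b\ge0$. If $x_i$ is a surprise, it leads nothing. The left side of (3) is then $\log\gamma$ and the right side is zero.

By the stopping rule, each response has at most $D$ surprises along $x$. Summing over $i$ and averaging with weights $\omega_t$ yields
$$\sum_t\omega_t\log\big(|\mathcal C|\,Q_t(x)\big)\ge(1-\gamma)\,\theta\log|\mathcal C|-D\log\frac1\gamma .$$
Comparison with (2) proves the lemma. $\square$

**Proof of Lemma 3.** Condition on $(S,k,q)$ and use the labels of Lemma 1. "Better" and "worse" refer to $\pi$, and piles are taken within $S$. After a prefix of $\pi$, the closed entries of each pile precede its open entries. Every stretch of open entries therefore begins at the first open entry of some pile.

We first ignore the stopping rule. Put $y=\pi(i)$ and $c=\pi(j)$, and let $B$ be the event that both occur in $u$. We may assume $y,c\in S$. Note that lowering the label of a reported item does not change the set of reported items. Note also that the phase after $\pi_{<i}$ does not depend on the labels.

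*Step 1: the early phase.* Condition on all labels except $G_y$. If $B$ is possible, it holds when $G_y=0$. Hence
$$\Pr(B,\ G_y=0)\ge(1-q)\Pr(B)\ge\mu\Pr(B).$$
On this event all entries before $y$ are better than $y$, and thus closed. So $y$ heads the single block and leads $c$.

*Step 2: the late phase.* Condition on $\min\{G_y,G_c\}=g$ and on the labels of the other items. If $B$ is possible, it holds when $G_y=G_c=g$. This tie has conditional probability
$$\frac{p_g^2}{p_g^2+2p_gq^{g+1}}=\frac{1-q}{1+q}\ge\mu.$$
Thus $\Pr(B,\ G_y=G_c)\ge\mu\Pr(B)$.

We discard two events. The first is $G_y\ge J$, of probability $q^J\le\gamma\kappa$. The second is that $G_y<J$ and no better item of $S$ has the label of $y$. Since $S$ has at least $R$ better items, its probability is at most
$$\sum_{g<J}p_g(1-p_g)^R\le J/R\le\gamma\kappa.$$

On what remains of $\{B,\ G_y=G_c\}$, the predecessor of $y$ in $u$ is closed, so $y$ begins a stretch. That stretch contains $c$, which comes later in the same pile. It is among the first $G_y+1\le J$ stretches. So $y$ leads $c$ with probability at least $\mu\Pr(B)-2\gamma\kappa$.

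*Step 3: stopping is unlikely.* We bound the expected number of surprises along all of $\pi$. At most $R$ occur in the early phase. In the late phase, a surprise must be the best item of its pile, since otherwise its predecessor is closed. So at most $J+1$ late surprises have a label of at most $J$.

Now let $z$ be the $\ell$th best item of $S$, and suppose $z$ is reported and $G_z>J$. Suppose that each of the piles $0,\dots,J$ contains both an item better than $z$ and an item worse than $z$. These piles are fully reported. When $z$ is the next item, each of them contains a closed entry followed immediately by an open one. Thus at least $J+1$ stretches begin before $z$, and $z$ lies in no late-phase block.

Hence $z$ is a late surprise with $G_z>J$ with probability at most
$$q^{J+1}\sum_{g\le J}\big[(1-p_g)^{\ell-1}+(1-p_g)^{|S|-\ell}\big].$$
This vanishes for $q=0$. For $q>0$, its sum over $\ell$ is at most
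$$2q^{J+1}\sum_{g\le J}\frac1{p_g}\le\frac2{(1-q)^2}.$$

The expected number of surprises is therefore at most $R+J+1+2(1-\bar q)^{-2}\le\gamma\kappa D$. By Markov's inequality, the stopping rule ever applies with probability at most $\gamma\kappa$. Subtracting this from the bounds in Steps 1 and 2 proves the lemma. $\square$

### A.2 Putting Things Together for Theorem 1

Every prefix of a certified prefix is certified by the same $\omega$. The algorithm therefore finds all certified rankings. Since $(1-\gamma)\theta\ge(1-6\gamma)\kappa$, Lemma 2 bounds the number of survivors of each length by $L$, with $C=\gamma^{-D/((1-6\gamma)\kappa)}$. At most $n^2L$ linear programs are solved.

For $i<j$, let $X_{ij}$ count the sincere responses in which $\pi^*(i)$ leads $\pi^*(j)$ after $\pi^*_{<i}$. It is a sum of independent indicators. By Lemma 3, the coverage condition and $\eta\le\gamma\kappa$,
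$$\mathbb EX_{ij}\ge(1-4\gamma)\kappa N\ge\tfrac23\kappa N .$$
Since $\theta N\le(1-\gamma)\mathbb EX_{ij}$, the Chernoff bound gives
$$\Pr(X_{ij}<\theta N)\le e^{-\gamma^2\kappa N/3}\le\delta/n^2 .$$
With probability at least $1-\delta$, the uniform weights on the sincere responses thus certify $\pi^*$, whatever the other responses are. $\square$

## B Lower Bounds (Theorems 2 and 3)

Both theorems use one distribution that contains many sincere minorities at once.

**Lemma 6.** *Let $\mathcal F\subseteq\Sigma$ and $\alpha T\ge1$. For $\pi\in\mathcal F$, let $P_\pi$ be an exact law for sincere responses with center $\pi$ that meets the coverage condition. Suppose that laws $\nu_\pi$ satisfy*
$$\mathrm{TV}(\nu_\pi,P_\pi)\le\max\Big\{\eta,\frac1{16\alpha T}\Big\},\qquad\sum_z\max_{\pi\in\mathcal F}\nu_\pi(z)\le\frac1{2\alpha}.$$
*Then every procedure has list size at least $|\mathcal F|/8$.*

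**Proof.** Let $\nu$ be proportional to $\max_\pi\nu_\pi$, and run the procedure on $T$ independent draws from $\nu$. For each $\pi\in\mathcal F$, we can write $\nu=2\alpha\nu_\pi+(1-2\alpha)\nu'_\pi$ for some law $\nu'_\pi$. By the standard bound on the binomial median, at least $\lfloor2\alpha T\rfloor\ge\alpha T$ draws come from the first term with probability at least $1/2$.

If $\mathrm{TV}(\nu_\pi,P_\pi)\le\eta$, these draws qualify as sincere, so $\pi$ is listed with probability at least $1/4$. Otherwise, the same holds after replacing $\nu_\pi$ by $P_\pi$. This replacement changes the law of the data by at most $2\alpha T/(16\alpha T)=1/8$ in total variation.

In both cases $\pi$ is listed with probability at least $1/8$ under $\nu^{\otimes T}$. Sum over $\pi$. $\square$

**Proof of Theorem 2.** Display each item independently with probability $\sqrt\rho$, and take $k=|S|$ and $q=\bar q$. For $\ell\le n/2$, let $\mathcal F$ consist of the $2^\ell$ rankings obtained from $e$ by swapping any subset of the pairs $\{1,2\},\dots,\{2\ell-1,2\ell\}$.

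Call such a pair *visible* if both its items are displayed and have equal labels. The number $Y$ of visible pairs is binomial with parameters $\ell$ and $\kappa$. Given $S$ and the labels, the response depends on $\pi\in\mathcal F$ only through the orders of the visible pairs. It therefore takes at most $2^Y$ values as $\pi$ varies.

For part 1, put $v=\lfloor\log_2(1/(2\alpha))\rfloor$ and $\ell=\lfloor(1-\gamma)v/\kappa\rfloor$. Let $\nu_\pi$ be the law of the response conditional on $Y\le v$. Then $\sum_z\max_\pi\nu_\pi(z)\le2^v\le1/(2\alpha)$. By the Chernoff bound,
$$\mathrm{TV}(\nu_\pi,P_\pi)\le\Pr(Y>v)\le e^{-\gamma^2v/2}\le(4\alpha)^{\gamma^2/2}.$$
Lemma 6 gives $L\ge2^\ell/8\ge\frac1{16}(4\alpha)^{-(1-\gamma)/\kappa}$.

For part 2, put $\nu_\pi=P_\pi$ and $\ell=\lfloor\kappa^{-1}\ln(1/(2\alpha))\rfloor$. Then
$$\sum_z\max_\pi\nu_\pi(z)\le\mathbb E2^Y=(1+\kappa)^\ell\le1/(2\alpha),$$
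and Lemma 6 applies again. In both parts, the assumption on $n$ ensures $\ell\le n/2$. $\square$

**Proof of Theorem 3.** By invariance, the normalizing constant of the model $P_\pi$ does not depend on $\pi$. If $d'(e,\pi)\le r$, the triangle inequality gives $P_\pi\le q^{-r}P_e=P_e/(2\alpha)$. Apply Lemma 6 to this ball, with $\nu_\pi=P_\pi$. In each of the five named metrics, a product of $\lfloor r/2\rfloor$ disjoint adjacent swaps lies in the ball. $\square$

## C Agnostic Learning of Mixtures (Theorem 4)

### C.1 Main Body of the Proof

Let $p^*=\sum_jw_j\lambda_j$ attain $\mathrm{OPT}$, where $\lambda_j=\lambda_{\pi_j,q_j}$. Put $B=\{\tau:\lambda(\tau)<p^*(\tau)/4\}$. On $B$ we have $(\sqrt{p^*}-\sqrt\lambda)^2\ge p^*/4$, so $p^*(B)\le4\,\mathrm{OPT}$.

Call cluster $j$ *good* if $w_j\ge\varepsilon/m$ and $\lambda_j(B)\le\mu/12$. By Markov's inequality, the other clusters have total weight at most $\varepsilon+48\,\mathrm{OPT}/\mu$.

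Let $\alpha=\varepsilon/(16m)$. For a good cluster,
$$\lambda\ge\tfrac14w_j\lambda_j\mathbb I_{B^c}\ge2\alpha\,\lambda_j(\cdot\mid B^c),\qquad\mathrm{TV}\big(\lambda_j(\cdot\mid B^c),\lambda_j\big)\le\mu/12 .$$
Each sample can thus be viewed as coming from $\lambda_j(\cdot\mid B^c)$ with probability $2\alpha$. Among $T_1$ samples, at least $\alpha T_1$ do so, except with probability $e^{-\alpha T_1/4}$. Conditional on which ones do, the samples are then $(\alpha,1,\mu/12)$-data for $\pi_j$.

Run Theorem 1 with $\gamma=1/12$ and $T_1=O(\frac m\varepsilon\log\frac{nm}\delta)$. By a union bound, its list contains all good centers with probability at least $1-\delta/2$. The list has $O((m/\varepsilon)^{2/\mu})$ members. Add $e$ so that it is nonempty.

Let $I=\lceil n/(\varepsilon(1-\bar q))\rceil$. Let $f_1,\dots,f_K$ be the RMJ models with a listed center and a dispersion in $\{i\bar q/I:1\le i\le I\}$. They are positive, and $\log K=O(\log(nm/\varepsilon))$. By Lemma 1, each good cluster is within total variation distance $\varepsilon$ of one of them.

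Replace each good cluster by that model and every other cluster by $f_1$. The resulting mixture $p$ has at most $m$ components, and
$$H^2(\lambda,p)\le2\,\mathrm{OPT}+4\,\mathrm{TV}(p^*,p)\le194\,\mathrm{OPT}/\mu+8\varepsilon .$$
Apply Lemma 4 to fresh samples, with failure probability $\delta/2$, and rescale $\varepsilon$. $\square$

### C.2 Proof of Auxiliary Results (Lemma 4)

Step 1 below finds an approximately stable committee in the sense of [16]. Step 3 is Maurey's sampling method. The bounded statistic in Steps 4 and 5 comes from robust Hellinger testing [17, 18]. Write $\langle\cdot\rangle$ for the average over the $T$ samples.

*Step 1: a small envelope.* For $A\subseteq[K]$, put $F=\max_{a\in A}f_a$, with $F=0$ if $A$ is empty. Call $j$ *uncovered* if $f_j>F$ on more than an $\varepsilon/m$ fraction of the samples. Start with $A=\emptyset$. In each round, add to $A$ a batch of $r=\lceil2m/\varepsilon\rceil$ independent uniform draws from the uncovered indices.

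Consider one further uniform draw $j$ from the same set. By symmetry, at a given sample, $f_j$ strictly exceeds all $r$ draws with probability at most $1/(r+1)$. By Markov's inequality, $j$ remains uncovered with probability at most $1/2$. The expected number of uncovered indices therefore falls by at least half in each round.

After $r'=\lceil\log_2(3K/\delta)\rceil$ rounds, none remain, except with probability $\delta/3$. We have $|A|\le rr'$.

*Step 2: fitting truncated densities.* Put $g_j=\min\{f_j,F\}$, and $g_w=\sum_jw_jg_j$ for a probability vector $w$. We find $w$ with
$$\langle g_j/g_w\rangle\le1+\varepsilon\quad\text{for all }j.\tag{4}$$
Start from the uniform $w$, at which $\langle\log g_w\rangle$ is within $\log K$ of its maximum. If $j$ violates (4), move a fraction $b=\varepsilon/(8T^2)$ of all the weight to $j$.

The function $\min\{g_j/g_w,2T\}$ still has average at least $1+\varepsilon$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the move increases $\langle\log g_w\rangle$ by at least $b\varepsilon-4b^2T^2=\varepsilon^2/(16T^2)$. So (4) is reached in polynomially many moves.

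*Step 3: sparsifying.* Draw $s=\lceil2rr'/\varepsilon\rceil$ indices independently from $w$. Let $\hat p$ and $\hat g$ be the averages of the corresponding $f_j$ and $g_j$, and put $y=\hat g/g_w$. At each sample, $y$ has mean 1 and variance at most $F/(sg_w)$. Since $F\le\sum_{a\in A}g_a$, (4) gives $\langle F/g_w\rangle\le2rr'$. It also gives $\langle y\rangle\le1+\varepsilon$. Hence
$$Z=(1+\varepsilon-\langle y\rangle)+\langle(y-1)^2\rangle$$
is a sum of two nonnegative terms and has mean at most $2\varepsilon$. Repeating the draw $\lceil\log_2(3/\delta)\rceil$ times, we find one with $Z\le4\varepsilon$, except with probability $\delta/3$. Output its $\hat p$.

*Step 4: comparison with $p$ on the samples.* Let $v$ be the weight vector of $p$, and put $x=g_v/g_w$ and $\varphi=(p-\hat p)/(p+\hat p)$. We have $\hat p\ge\hat g$ everywhere. By Step 1, $p=g_v$ on all but an $\varepsilon$ fraction of the samples. So $\langle\varphi\rangle\le2\varepsilon+\langle(x-y)/(x+y)\rangle$.

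For positive $x$ and $y$,
$$\frac{x-y}{x+y}-\frac{x-y}2=\frac{(x-y)(2-x-y)}{2(x+y)}=\frac{(y-1)^2-(x-1)^2}{2(x+y)}\le4(y-1)^2 .$$
If $x+y\ge1/2$, the inequality follows from the third expression. Otherwise the second expression is at most $1\le4(y-1)^2$. Since $\langle x\rangle\le1+\varepsilon$ by (4), we obtain $\langle\varphi\rangle\le2\varepsilon+4Z\le18\varepsilon$.

*Step 5: passing to the population.* Put $h=H^2(\lambda,p)$ and $\Delta=\sum(p-\hat p)^2/(p+\hat p)$, so that $\Delta\ge H^2(p,\hat p)$. Direct calculation gives $\mathbb E_p\varphi=\Delta/2$ and $\mathbb E_p\varphi^2\le\Delta$. Write
$$\lambda-p=(\sqrt\lambda-\sqrt p)^2+2\sqrt p\,(\sqrt\lambda-\sqrt p).$$
The Cauchy–Schwarz inequality and $|\varphi|\le1$ then give
$$\mathbb E_\lambda\varphi\ge\frac\Delta2-h-2\sqrt{h\Delta}\ge\frac\Delta4-5h,\qquad\mathbb E_\lambda\varphi^2\le2\Delta+2h .$$

There are at most $K^s$ possible outputs. Let $\Lambda=s\log K+\log(3/\delta)$ and $T=\lceil\Lambda/\varepsilon\rceil$. By Bernstein's inequality, except with probability $\delta/3$, all of them satisfy
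$$\mathbb E_\lambda\varphi-\langle\varphi\rangle\le\sqrt{2\,\mathbb E_\lambda\varphi^2\,\Lambda/T}+2\Lambda/T\le\tfrac1{16}\mathbb E_\lambda\varphi^2+10\varepsilon .$$
Combining these bounds gives $\Delta\le41h+224\varepsilon$. Finally, $H^2(\lambda,\hat p)\le2h+2\Delta\le84h+448\varepsilon$. $\square$

## D Parameter Learning (Theorem 5)

### D.1 Main Body of the Proof

**Fact** (restated from [14, Theorem 1.1]). *Fix $\beta>0$. Let $X$ have an unknown distribution on $\{\pm1\}^d$ with at most $k$ support points. Suppose we observe independent copies of $X$ in which each coordinate is flipped independently with probability $(1-\beta)/2$. Then all probabilities $\Pr(X=x)$ can be estimated within $\varepsilon'$, with success probability at least $5/6$, using $\mathrm{poly}(d,k,1/\varepsilon')$ samples and time. The polynomial depends only on $\beta$.*

*Step 1: candidates.* Run Theorem 1 with $\alpha=w/2$, $\rho=1$ and $\gamma=1/12$ on $O(w^{-1}\log(n/(w\delta)))$ samples. As in Appendix C.1, with probability at least $1-\delta/2$ its list $\mathcal L$ contains all centers. The list has at most $L=O(w^{-2/\mu})$ members. The remaining steps use fresh samples.

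Fix $\pi\in\mathcal L$. For every other $\sigma\in\mathcal L$, choose an index $i$ with $\chi_i(\sigma)=-1$, and let $E$ be the set of chosen indices. Then $|V|\le2L$, and $\pi$ is the only member of $\mathcal L$ with $\chi_i=1$ for all $i\in E$.

Define $X$ by drawing a cluster $j$ with probability $w_j$, setting $X_i=\chi_i(\pi_j)$ for $i\in E$, and appending a sign $X_0$ that equals 1 with probability $q_j$. It has at most $2L$ support points. If $\pi=\pi_j$, then
$$\Pr(X=(1,\dots,1,1))=w_jq_j,\qquad\Pr(X=(1,\dots,1,-1))=w_j(1-q_j).\tag{5}$$
Both probabilities vanish if $\pi$ is not a center.

It suffices to estimate both within $w\varepsilon/10$. Their estimated sum then exceeds $w/2$ exactly when $\pi$ is a center. In that case the sum gives $w_j$, and the first estimate divided by the sum gives $q_j$, both within $\varepsilon$.

*Step 2: each participant's dispersion.* If the dispersion is known, let $\hat q$ equal it. Otherwise we may assume $n\ge8L$, and we fix at least $n/4$ disjoint pairs of items outside $V$. For a sample $\tau$, let $a$ be the minimum over $\sigma\in\mathcal L$ of the fraction of these pairs on which $\tau$ and $\sigma$ disagree.

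Condition on $\tau$ coming from cluster $j$. By Lemma 1, it reverses the pairs relative to $\pi_j$ independently, each with probability $q_j/(1+q_j)<1/2$. The expected disagreement is therefore smallest at $\sigma=\pi_j$. Hoeffding's inequality and a union bound over $\mathcal L$ give
$$\mathbb E\Big|a-\frac{q_j}{1+q_j}\Big|=O\Big(\sqrt{\log(2L)/n}\Big).$$
The estimate $\hat q=\min\{\bar q,\,a/(1-a)\}$ is a 4-Lipschitz function of $a$, so $\mathbb E|\hat q-q_j|$ obeys the same bound. Given $j$, it is independent of the order of $\tau$ on $V$.

*Step 3: noisy copies of $X$.* Apply the map of Lemma 5, with parameter $\hat q$, to $\tau$. Append a sign with mean $\beta(2\hat q-1)$, drawn with fresh randomness.

Given $j$ and $\hat q$, the law of the order on $V$ is within $2L|\hat q-q_j|/(1-\bar q)$ of its law under $\lambda_{\pi_j,\hat q}$, by Lemma 1. The law of the appended sign is within $|\hat q-q_j|$ of that of a noisy copy of $X_0$. The output is thus within total variation distance
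$$\zeta=O\Big(L\sqrt{\log(2L)/n}\Big)$$
of a noisy copy of $X$. If the dispersion is known, we may take $\zeta=0$.

One run of the algorithm in the Fact, with $\varepsilon'=w\varepsilon/10$, uses $M=\mathrm{poly}(1/(w\varepsilon))$ copies, a number independent of $n$. For $c$ large enough, $M\zeta\le1/12$. A run on our simulated copies then estimates (5) correctly with probability at least $3/4$. Take medians over $O(\log(L/\delta))$ independent runs, and a union bound over $\pi\in\mathcal L$. $\square$

### D.2 Proof of Auxiliary Results (Lemma 5)

Step 1 is a form of the known inverse of the major index element of the group algebra [19]. Step 2 is the usual induction behind the Lovász local lemma [20].

*Step 1: a signed inverse.* Let $r_k$ move the $k$th entry from the end of a ranking to the end, so that $r_k^k$ is the identity.

By Lemmas 1 and 2 of [1], $\tau\sim\lambda_{\sigma,q}$ can be generated from the top down. List the remaining items in the cyclic order of $\sigma$, beginning after the previous pick (at $\sigma(1)$ for the first pick). The $(h+1)$st of them is picked with probability proportional to $q^h$. Equivalently, $\lambda_{\sigma,q}$ is obtained from the point mass at $\sigma$ by applying
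$$A_k=\frac{1-q}{1-q^k}\sum_{h=0}^{k-1}q^hr_k^h$$
for $k=n,n-1,\dots,2$, in this order. On signed measures, $A_k^{-1}=(1-qr_k)/(1-q)$.

Give each item a mark $b_a\in\{0,1\}$, with signed weights $1/(1-q)$ for 0 and $-q/(1-q)$ for 1. These weights sum to 1, and their absolute values sum to at most $1/\mu$. Let $\hat{\mathbb E}$ denote summation against the product weights. Let $\tau^b$ list the items with mark 0 in the order of $\tau$, followed by those with mark 1 in the reverse order.

Apply $A_2^{-1},\dots,A_n^{-1}$ in turn to the point mass at $\tau$. This visits $\tau(n-1),\dots,\tau(1)$, and either leaves each in place or sends it to the end, with the two weights above. The result is $\tau^b$, which does not depend on the mark of $\tau(n)$. Hence, for every function $f$ on $\Sigma$,
$$\mathbb E_{\tau\sim\lambda_{\sigma,q}}\,\hat{\mathbb E}f(\tau^b)=f(\sigma).\tag{6}$$

Define
$$W(z\mid\tau)=2^{-|E|}\,\hat{\mathbb E}\prod_{i\in E}\big(1+\beta z_i\chi_i(\tau^b)\big).$$
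This sums to 1 over $z$ and depends only on the order of $\tau$ on $V$. By (6), its mean is $2^{-|E|}\prod_{i\in E}(1+\beta z_i\chi_i(\sigma))$, which is the required law. It remains to show that $W$ is positive and can be sampled.

*Step 2: positivity.* Fix $\tau$ and $z$. Put $\xi_i=z_i\chi_i(\tau^b)$ for $i\in E$, and $\xi_i=0$ otherwise. Each $\xi_i$ depends only on the marks of $\pi(i)$ and $\pi(i+1)$. Let $Z_j=\hat{\mathbb E}\prod_{i\le j}(1+\beta\xi_i)$, with $Z_0=Z_{-1}=1$.

Expand the product, and group its terms by the length $\ell$ of the maximal run of consecutive factors $\xi_i$ ending at $j$. That run shares no marks with the earlier factors, so
$$Z_j=Z_{j-1}+\sum_{\ell=1}^j\beta^\ell\,\hat{\mathbb E}[\xi_{j-\ell+1}\cdots\xi_j]\,Z_{j-\ell-1}.$$
The coefficient of $Z_{j-\ell-1}$ has absolute value at most $\beta^\ell\mu^{-(\ell+1)}\le8^{-\ell}$.

Suppose $Z_i\ge Z_{i-1}/2>0$ for $0\le i<j$. Then $Z_{j-\ell-1}\le2^\ell Z_{j-1}$, and
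$$Z_j\ge Z_{j-1}\Big(1-\sum_{\ell\ge1}4^{-\ell}\Big)\ge\tfrac12Z_{j-1}.$$
By induction, $W(z\mid\tau)=2^{-|E|}Z_{n-1}>0$.

Finally, the marginal of $W$ on the coordinates $i\le j$ is proportional to $Z_j$. Each $Z_j$ is computed by multiplying $2\times2$ matrices indexed by the marks of consecutive items of $\pi$. The coordinates of $z$ can therefore be sampled one at a time in polynomial time. $\square$
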